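\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}

\begin{document}

\begin{center}
{\large\bf DENSITY THRESHOLDS FOR ONE-ROUND COMMUNITY\\[2pt]
DETECTION IN TWO-BLOCK MULTI-LAYER NETWORKS\\[2pt]
WITH HETEROGENEOUS PRIVACY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

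\begin{quotation}
\noindent{\it Abstract:}
Personalized edge flipping protects a multi-layer network one entry at a time, although each user sees her own edges in all layers. We ask what one round of reports can achieve with the same heterogeneous privacy budgets when nobody knows which layers are assortative. We consider a two-block degree-corrected model with $n$ users, $L\le n$ layers and edge density $s=o(L^{-2})$. For every vector of privacy preferences bounded away from full disclosure, we give upper and lower bounds on the density needed for community detection that match up to constant factors. With a common budget $\epsilon\le1$, the threshold is
\[
n^{-1/2}\max\{L^{-1/2},\,(L\epsilon)^{-2/3},\,(L\epsilon)^{-1}\},
\]
whereas flipping needs density $(nL)^{-1/2}\epsilon^{-1}$. In particular, the budget can be lowered from $1$ to $L^{-1/4}$ without changing the order of the threshold. In the proposed protocol, each user privately draws layer weights from her own edges, in time linear in $n$ and exponential in $L$. The lower bound covers all one-round protocols with pure edge differential privacy.
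\end{quotation}

\section{Introduction}

The members of a social network usually interact in several ways, such as following, liking and commenting. Each kind of interaction forms a layer, and layers that are individually too sparse may jointly reveal the communities. Some layers connect mainly users of the same community, while others connect mainly users of different communities. Adding the layers up can therefore cancel the signal, and the right signs are rarely known in advance \citep{lei2023}.

When the edges are sensitive and no curator is trusted, the standard tool is to flip each potential edge at random. \citet{hehir2022} analyze spectral clustering after flipping in one layer, and \citet{guo2023} treat flipped layers stored on several machines. The closest work to ours is \citet{zhen2024}. There, user $i$ declares a preference $f_i\in[0,1]$, and each entry between $i$ and $j$ is kept with probability $(1+f_if_j)/2$. For a small common budget $\epsilon$, their error bound vanishes when $nLs^2\epsilon^2\gg\log n$. These results all concern flipping. Much sparser single-layer networks can be handled by a trusted curator \citep{chen2023,cohen2026}, but a curator sees the entire graph.

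In this paper, we keep the budgets of \citet{zhen2024} and the single round of communication, and ask whether a user gains by looking across her layers before she reports. If she knew the signs of the layers, she could aggregate them first and add noise only once. Nobody can tell her the signs, since there is only one round. However, her own edges form a bipartite block model between the other users and the layers, and such a model becomes informative at $nLs^2\asymp1$ \citep{florescu2016}. This is below the density that flipping needs. The difficulty is that using this knowledge also spends privacy.

We resolve this trade-off for the two-block model. With a common budget and $nLs^2$ above a constant, a user can draw layer weights whose correlation with the true signs is of order $\min(1,\epsilon nLs^2)$. We prove that, when $L^2s\to0$ and the budgets are bounded, no one-round protocol improves on the resulting density threshold by more than a constant factor. The threshold has three regimes, and it is lower than that of flipping by a factor of up to $\sqrt L$. For heterogeneous preferences, the answer involves a trimmed sum of the $f_i$'s as well as the sum of squares that governs flipping. Users who accept weak privacy can then help cautious users in a new way, by learning the layers on their behalf. To our knowledge, neither the protocol nor the lower bound has appeared before.

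Section \ref{sec:pre} describes the model and the class of protocols. Section \ref{sec:method} presents the proposed method, and Section \ref{sec:theory} states the upper and lower bounds. Section \ref{sec:conc} discusses limitations. The Appendix contains all proofs.

\section{Preliminaries}\label{sec:pre}

\subsection{Two-block Multi-layer Networks}

Let $\A\in\{0,1\}^{n\times n\times L}$ be an adjacency tensor whose layers are symmetric with zero diagonal. We call $a_{ij}=\A_{i,j,:}\in\{0,1\}^L$ the fiber between $i$ and $j$. The entries with $i<j$ are independent, and
\begin{equation}\label{eq:model}
P(\A_{i,j,l}=1)=s\,d_id_j(1+\gamma\sigma_i\sigma_j\tau_l).
\end{equation}
Here $\sigma\in\{\pm1\}^n$ gives the communities, $\tau\in\{\pm1\}^L$ gives the signs of the layers, and the $d_i$'s are degree parameters. This is the prototype model of \citet{lei2023} with degree correction, and it is a special case of the model of \citet{zhen2024}. We treat $s$ and $\gamma$ as known and $(\sigma,\tau,d)$ as unknown. The loss is
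\[
\Err(\widehat\sigma,\sigma)=n^{-1}\min\{d_H(\widehat\sigma,\sigma),\,d_H(\widehat\sigma,-\sigma)\},
\]
where $d_H$ is the Hamming distance.

We write $|a|$ for the number of ones in $a$, $e_l$ for the $l$-th unit vector, and $\ind$ for an indicator. For $t\in\mathbb R^L$, the vector $\wt t$ is $t$ with its coordinate average subtracted. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Mutual information is denoted by $I(\cdot\,;\cdot)$.

\subsection{One-round Protocols}

The preferences $f_i\in[0,1]$ are public. We number the users so that $f_1\ge\dots\ge f_n$. Personalized edge flipping gives each entry between $i$ and $j$ the budget
\begin{equation}\label{eq:budget}
\epsilon_{ij}=\log\frac{1+f_if_j}{1-f_if_j}\ \ge\ 2f_if_j .
\end{equation}
We allow any reports that respect the same budgets.

\begin{definition}\label{def:protocol}
In a \emph{one-round protocol}, a public random seed is drawn independently of the network. Each user $i$ then sends a report $Y_i$ computed from the seed, her fibers $(a_{ik})_{k\ne i}$ and her own independent randomness. The protocol is \emph{$f$-private} if, for every value of the seed and every event $E$, the transcript $Y=(Y_1,\dots,Y_n)$ satisfies
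\[
P(Y\in E\mid\A)\le e^{\epsilon_{ij}}P(Y\in E\mid\A')
\]
whenever $\A$ and $\A'$ differ only in one edge between $i$ and $j$.
\end{definition}

This is the local model for graphs \citep{qin2017}, with the reports of both endpoints charged to an edge \citep{imola2021} and with heterogeneous budgets \citep{alaggan2015}. Personalized edge flipping is one such protocol.

\section{Proposed Method}\label{sec:method}

\subsection{Personalized Layer Weighting}

For $r>0$, define
\begin{equation}\label{eq:w}
w(r)=r\sum_{k>1/r}f_k,\qquad \rho_i(r)=\min\{1,\,f_i\,w(r)\}.
\end{equation}
With $r\asymp Ls^2$, the number $\rho_i(r)$ is the correlation with $\tau$ that user $i$ can afford. The sum omits the $\lfloor1/r\rfloor$ most open users, because a much smaller group of users cannot reveal $\tau$ even without noise.

A user learns about $\tau$ from neighbors to whom she is linked in two layers, since these two layers tend to have the same sign. Let $c_0\in(0,1)$ and $L_0\ge1$ be constants depending only on $\gamma$, to be fixed in Lemma \ref{lem:align}. Put
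\[
r_0=c_0Ls^2,\qquad m_0=\lfloor1/r_0\rfloor+1,\qquad N_i=\{k: k\equiv i+1 \ (\mathrm{mod}\ 3)\}.
\]
The seed consists of independent fair bits $\xi_{ij}=\xi_{ji}$ for $i<j$, and we set $\xi_{ii}=0$. When $\rho_i(r_0)>0$, we have $m_0\le n$. We then put $\bar f_k=\min(f_k,f_{m_0})$ and define, for $t,u\in\{\pm1\}^L$,
\begin{align}
G_i(t)&=\sum_{k\in N_i}(1-\xi_{ik})\,\bar f_k\sum_{l<l'}\ind\{a_{ik}=e_l+e_{l'}\}\,\wt t_l\,\wt t_{l'},\notag\\
F_i(u)&=\max_{t\in\{\pm1\}^L}\Big\{\frac{\rho_i(r_0)}{10}\ip{u}{t}+\frac{f_i}{4}G_i(t)\Big\}.\label{eq:F}
\end{align}

\begin{algorithm}[!ht]
\caption{Community detection with personalized layer weights}\label{alg}
If $L\rho_i(r_0)^2\ge L_0$, user $i$ draws $u_i\in\{\pm1\}^L$ with probability proportional to $\exp F_i(u_i)$. Otherwise she draws $u_i$ uniformly\;
User $i$ reports $Y_{ij}=\xi_{ij}\big(\tfrac12f_if_j\ip{\wt u_i}{a_{ij}}+\zeta_{ij}\big)$ for all $j$, where the $\zeta_{ij}$'s are independent with density $e^{-|z|}/2$\;
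The analyst outputs the signs $\widehat\sigma$ of a leading right singular vector of $(Y_{ij})$, breaking ties arbitrarily.
\end{algorithm}

Step 1 is an exponential mechanism \citep{mcsherry2007}, and Step 2 is a Laplace mechanism \citep{dwork2006}. The maximum in \eqref{eq:F} is in the spirit of the extension method of \citet{borgs2018}. It keeps $t$ close to $\pm\tau$ even when the budget is too small to release an accurate estimate of $\tau$, and $u_i$ is only tilted slightly toward $t$. Each user needs $O(nL+L4^L)$ operations.

\begin{lemma}\label{lem:privacy}
Algorithm \ref{alg} is an $f$-private one-round protocol.
\end{lemma}

\subsection{Decomposition after Weighting}

Steps 1 and 2 read disjoint fibers, and the coordinates of $\wt u_i$ sum to zero. Hence
\begin{equation}\label{eq:rankone}
\E(Y_{ij}\mid\xi,u_1,\dots,u_n)=2\xi_{ij}\phi_i\psi_j,\qquad
\phi_i=\frac{\gamma s}{4}f_id_i\sigma_i\ip{u_i}{\wt\tau},\quad \psi_j=f_jd_j\sigma_j .
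\end{equation}
Different users choose different weights, but these enter only the left factor $\phi$. The signs of the right factor $\psi$ are the communities, so the analyst needs neither $\tau$ nor the weights.

\section{Theory}\label{sec:theory}

We use the following assumptions.

\begin{assumption}\label{as:par}
The constant $\gamma\in(0,1)$ is fixed, $d_i\in[1/2,1]$ for all $i$, and $|\sum_l\tau_l|\le L/2$.
\end{assumption}

\begin{assumption}\label{as:sparse}
We have $2\le L\le n$ and $0<Ls\le1/4$.
\end{assumption}

\begin{assumption}\label{as:f}
There is a constant $f_*<1$ such that $f_1\le f_*$.
\end{assumption}

Assumption \ref{as:par} says that each type of layer makes up at least a quarter of the layers. It places no condition on the community sizes. Assumption \ref{as:sparse} is a sparsity condition. Assumption \ref{as:f} keeps the budgets bounded, so that $\epsilon_{ij}\asymp f_if_j$, and it is needed only for lower bounds. The preferences may otherwise be arbitrarily unequal. Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\gamma$ and, in lower bounds, on $f_*$.

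\begin{lemma}\label{lem:align}
Under Assumptions \ref{as:par} and \ref{as:sparse}, $c_0$ and $L_0$ can be chosen so that the following holds. The vectors $u_1,\dots,u_n$ are independent, and each satisfies
\[
P\Big(\ip{u_i}{\wt\tau}^2\ge cL\{1+L\rho_i(r_0)^2\}\Big)\ge1/12 .
\]
\end{lemma}

In view of \eqref{eq:rankone} and Lemma \ref{lem:align}, we define the signal of user $j$ and the fraction of users with a weak signal by
\[
\Lambda_j(r)=r f_j^2\sum_{i=1}^nf_i^2\{1+L\rho_i(r)^2\},\qquad
H(r,x)=\frac1n\#\{j:\Lambda_j(r)\le x\}.
\]
Since $w$ is nondecreasing, for $x\ge1$ we have
\begin{equation}\label{eq:scale}
\Lambda_j(xr)\ge x\Lambda_j(r),\qquad H(r,x)\le H(r/x,1).
\end{equation}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:par} and \ref{as:sparse}, Algorithm \ref{alg} satisfies, for every $x\ge1$,
\[
\E\,\Err(\widehat\sigma,\sigma)\le H(c_0Ls^2,x)+C/x .
\]
\end{theorem}

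\begin{theorem}\label{thm:lower}
Under Assumptions \ref{as:sparse} and \ref{as:f}, every estimator based on an $f$-private one-round protocol satisfies
\[
\sup\E\,\Err(\widehat\sigma,\sigma)\ge\frac1{48}H(CLs^2,1)-C\Big(L^2s+\frac1n\Big),
\]
where the supremum is over all $(\sigma,\tau,d)$ satisfying Assumption \ref{as:par}.
\end{theorem}

The two theorems match for every such $f$ when $n\to\infty$ and $L^2s\to0$. Fix an error level $\eta\in(0,1)$, and let $r_\eta=\sup\{r:H(r,1)\ge\eta\}$. By \eqref{eq:scale}, Algorithm \ref{alg} has error at most $2\eta$ once $Ls^2>Cr_\eta/\eta$. Every protocol has worst-case error at least $\eta/48-o(1)$ when $Ls^2<r_\eta/C$.

The term $L\rho_i^2$ in $\Lambda_j$ is the gain from looking across layers. No analysis of the flipped network can recover it.

\begin{proposition}\label{prop:flip}
Let $H_0(r)=n^{-1}\#\{j:rf_j^2\sum_if_i^2\le1\}$. In the setting of Theorem \ref{thm:lower}, every estimator based on personalized edge flipping satisfies
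\[
\sup\E\,\Err(\widehat\sigma,\sigma)\ge H_0(CLs^2)/48-C/n .
\]
\end{proposition}

We now specialize to versions of the two scenarios considered by \citet{zhen2024}. We call $s^*$ the \emph{threshold} if two statements hold. When $s/s^*\to\infty$, the worst-case expected error of Algorithm \ref{alg} tends to zero. When $s/s^*\to0$, that of every $f$-private one-round protocol stays bounded away from zero.

\begin{corollary}\label{cor}
Suppose that Assumptions \ref{as:par} and \ref{as:sparse} hold, $n\to\infty$ and $L^2s\to0$.

(1) If all users have the same preference, with $\epsilon_{ij}=\epsilon\in(0,1]$, the threshold is
\[
s^*=\frac1{\sqrt n}\times
\begin{cases}
L^{-1/2}, & L^{-1/4}\le\epsilon\le1,\\
(L\epsilon)^{-2/3}, & L^{-1}\le\epsilon\le L^{-1/4},\\
(L\epsilon)^{-1}, & \epsilon\le L^{-1}.
\end{cases}
\]

(2) If a fraction of the users, bounded away from $0$ and $1$, have $f_i=\alpha\in(0,1/2]$ and the others have $f_i=1/2$, the threshold is $s^*=n^{-1/2}\max\{L^{-1/2},(L\alpha)^{-1}\}$.
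\end{corollary}

In the first scenario, $L^2s^*\to0$ whenever $L=o(n^{1/4})$ and $\epsilon\gg L/\sqrt n$, so all three regimes occur within the assumptions. By Proposition \ref{prop:flip}, flipping needs $s\ge c(nL)^{-1/2}\epsilon^{-1}$. This exceeds the threshold by the factors $\epsilon^{-1}$, $L^{1/6}\epsilon^{-1/3}$ and $L^{1/2}$ in the three regimes.

In the second scenario, every edge of a cautious user has budget $O(\alpha)$. Compared with a common budget $\epsilon=\alpha$, the middle regime disappears. The open users learn the layer signs from the edges among themselves, and then report efficiently on their cautious neighbors. Flipping obtains no such benefit, as it still needs $s\ge c(nL)^{-1/2}\alpha^{-1}$.

\section{Conclusions}\label{sec:conc}

We have determined the order of the density that one round of heterogeneously private reports requires in a sparse two-block multi-layer network. Each user should spend some of her edges on learning how to combine the layers, even if she can afford only a weak correlation with the truth. The gain has two costs. The release is a matrix designed for community detection rather than a full network, and the users' computation is exponential in $L$. We leave open a polynomial-time version, the case of more communities, and the lower bound when $L^2s$ does not vanish.

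\appendix
\section{Proofs for the Proposed Method}

\begin{proof}[Proof of Lemma \ref{lem:privacy}]
Fix the seed and change one entry of $a_{ij}$. Suppose that $\xi_{ij}=0$. The fiber is then not used in Step 2, and at most one endpoint, say $i$, uses it in Step 1. At most one of its two versions has exactly two ones, and $|\wt t_l|\le2$. So $G_i$ changes by at most $4f_j$, $F_i$ by at most $f_if_j$, and the law of $u_i$ by a factor of at most $e^{2f_if_j}$. If $\xi_{ij}=1$, the fiber is used only in $Y_{ij}$ and $Y_{ji}$, and each is shifted by at most $f_if_j$. The factor is again at most $e^{2f_if_j}$. Now apply \eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:align}]
The $u_i$'s depend on disjoint sets of pairs $(a_{ik},\xi_{ik})$, so they are independent. By Assumption \ref{as:par}, $\wt\tau_l$ has the sign of $\tau_l$, and
\begin{equation}\label{eq:tau}
1/2\le|\wt\tau_l|\le3/2,\qquad 3L/4\le\textstyle\sum_l|\wt\tau_l|=\|\wt\tau\|^2\le L .
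\end{equation}
Write $\rho=\rho_i(r_0)$ and $w=w(r_0)$. If $L\rho^2<L_0$, then $u_i$ is uniform, and the Paley--Zygmund inequality gives $P(\ip{u_i}{\wt\tau}^2\ge\|\wt\tau\|^2/2)\ge1/12$. This suffices. Assume from now on that $L\rho^2\ge L_0$, so that $L\ge L_0$, and put $\lambda=\rho/10$.

\emph{Step 1: the maximizers in \eqref{eq:F} are close to $\pm\tau$.}
Let $M=L^2s^2\sum_{k\in N_i}\bar f_k$. The sequence $\bar f_k$ is nonincreasing and $m_0\ge4$, so
\[
\sum_{k\in N_i}\bar f_k\ge\frac13\sum_{k\ge3}\bar f_k\ge\frac16\sum_k\bar f_k\ge\frac{\max(f_{m_0},w)}{6r_0}.
\]
Therefore
\begin{equation}\label{eq:M}
M\ge L\max(f_{m_0},w)/(6c_0).
\end{equation}
The odds of $\A_{i,k,l}=1$ have the form $o_{kl}=\bar o_k+\delta_k\tau_l$, with $|\delta_k|\ge\gamma s/4$ and $o_{kl}\le3s$. Moreover, $P(a_{ik}=e_l+e_{l'})=P(a_{ik}=0)\,o_{kl}o_{kl'}$ and $P(a_{ik}=0)\ge1/2$. Since
\[
2\sum_{l<l'}o_{kl}o_{kl'}\wt t_l\wt t_{l'}=\delta_k^2\ip{t}{\wt\tau}^2-\sum_lo_{kl}^2\wt t_l^{\,2},
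\]
there is a number $\kappa\ge\gamma^2M/(128L^2)$ such that $|\E G_i(t)-\kappa\ip{t}{\wt\tau}^2|\le3M/L$ for all $t$.

The terms of $G_i(t)$ indexed by $k$ are independent and bounded by $4f_{m_0}$, and their variances sum to at most $32f_{m_0}M$. Let $\eta\in(0,1)$. Bernstein's inequality and \eqref{eq:M} give
\[
P\Big(\max_t|G_i(t)-\E G_i(t)|>\eta M\Big)\le2^{L+1}\exp\Big(-\frac{\eta^2L}{420c_0}\Big)\le\frac14
\]
if $c_0$ is small enough in terms of $\eta$. Fix data outside this event.

Let $t$ attain the maximum in \eqref{eq:F} for some $u$. Comparing with $\tau$ gives $G_i(\tau)-G_i(t)\le8\lambda L/f_i\le5c_0M$, by \eqref{eq:M}. Hence
\[
\kappa\{\ip{\tau}{\wt\tau}^2-\ip{t}{\wt\tau}^2\}\le(2\eta+5c_0+6/L_0)M .
\]
If $\ip{t}{\wt\tau}\ge0$, then by \eqref{eq:tau} the left side is at least $\kappa(3L/4)\,d_H(t,\tau)$. Otherwise the same holds for $-t$. We choose $\eta$ and $c_0$ small and $L_0$ large, so that $t$ is within Hamming distance $L/200$ of $\tau$ or $-\tau$.

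Let $F_+$ be the maximum in \eqref{eq:F} restricted to $d_H(t,\tau)\le L/200$, and let $t(u)$ be a restricted maximizer. As $G_i$ is even, we have shown that $F_i(u)=\max\{F_+(u),F_+(-u)\}$.

\emph{Step 2: the weights are tilted toward $\pm\tau$.}
For $0\le\theta\le\lambda/3$, let $P_\theta(u)\propto\exp\{F_+(u)-\theta\ip{u}{\wt\tau}\}$. Let $u^{l,\pm}$ be $u$ with its $l$-th coordinate set to $\pm\tau_l$, and put $\Delta_l=F_+(u^{l,+})-F_+(u^{l,-})\in[-2\lambda,2\lambda]$. Then
\[
\E_\theta(u_l\tau_l\mid u_{-l})=\tanh(\Delta_l/2-\theta|\wt\tau_l|)\in[-3\lambda/2,\lambda].
\]
The event $B_l=\{t_l(u^{l,-})\ne\tau_l\}$ depends only on $u_{-l}$. Outside $B_l$ we have $\Delta_l=2\lambda$, and the conditional mean is at least $\tanh(\lambda/2)\ge\lambda/3$. Since $P_\theta(u_l=-\tau_l\mid u_{-l})\ge1/3$,
\[
\sum_lP_\theta(B_l)\le3\sum_lP_\theta\{t_l(u)\ne\tau_l\}\le3L/200 .
\]
Consequently,
\[
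\E_\theta\ip{u}{\wt\tau}\ge\sum_l|\wt\tau_l|\{\lambda/3-2\lambda P_\theta(B_l)\}\ge\lambda L/5 .
\]
Integrating over $\theta$ gives $\E_0\exp(-\lambda\ip{u}{\wt\tau}/3)\le e^{-\lambda^2L/15}$. By Markov's inequality, $P_0(\ip{u}{\wt\tau}\le\lambda L/10)\le e^{-\lambda^2L/30}$. The probability that $u_i=u$ is at most $P_0(u)+P_0(-u)$. Thus $|\ip{u_i}{\wt\tau}|>\rho L/100$ with conditional probability at least $1-2e^{-\lambda^2L/30}$, which exceeds $1/2$ for large $L_0$. The unconditional probability is at least $3/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $X$ be an $n\times n$ matrix with independent centered entries and bounded fourth moments. Then $\E\|X\|\le C\sqrt n$ \citep{latala2005}, and $\E\|X\|^2\le C(\E\|X\|)^2+C\,\E\max_{ij}X_{ij}^2$ \citep[Theorem 6.20]{ledoux1991}. So $\E\|X\|^2\le Cn$.

By \eqref{eq:rankone}, the matrix $W=Y-\phi\psi^\top$ has entries
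\[
W_{ij}=\{Y_{ij}-\E(Y_{ij}\mid\xi,u_1,\dots,u_n)\}+\phi_i(2\xi_{ij}-1)\psi_j .
\]
We apply the norm bound conditionally to the two triangular halves of the first term. We also apply it to the two triangular halves of $(2\xi_{ij}-1)$, whose diagonal has norm one. Since $|\phi_i|,|\psi_j|\le1$, we obtain $\E\|W\|^2\le Cn$.

Let $v$ be the unit singular vector in Step 3. The matrix $Yvv^\top$ is a best rank-one approximation of $Y$, so $\|Y-Yvv^\top\|\le\|W\|$. It follows that $\|\phi\|\,\|\psi-\ip{v}{\psi}v\|\le2\|W\|$. Orient $v$ so that $\ip{v}{\psi}\ge0$. Then
\begin{equation}\label{eq:wrong}
\|\phi\|^2\sum_{j:\,\widehat\sigma_j\ne\sigma_j}\psi_j^2\le4\|W\|^2 .
\end{equation}

Put $\omega_i=r_0f_i^2\{1+L\rho_i(r_0)^2\}\le1$ and $\Omega=\sum_i\omega_i$, so that $\Lambda_j(r_0)=f_j^2\Omega$. If $\Omega\le x$, then $H(r_0,x)=1$ and there is nothing to prove. Otherwise, let $E_i$ be the event in Lemma \ref{lem:align}. The sum $\sum_i\omega_i\ind(E_i)$ has mean at least $\Omega/12$ and variance at most $\Omega$. By Chebyshev's inequality, $\|\phi\|^2\ge c\Omega$ except with probability $C/x$. On that event, \eqref{eq:wrong} shows that at most $C\|W\|^2/x$ users with $\Lambda_j(r_0)>x$ are misclassified. Taking expectations completes the proof.
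\end{proof}

\section{Proofs of the Lower Bounds}

We take all $d_i=1$ and draw $\sigma$ and $\tau$ uniformly and independently. All information bounds hold for each value of the seed, which we suppress. We generate the network as $\A_{i,j,l}=b_{ijl}\chi_{ijl}$, with independent factors
\[
b_{ijl}\sim\mathrm{Bernoulli}(2s),\qquad \chi_{ijl}\sim\mathrm{Bernoulli}\{(1+\gamma\sigma_i\sigma_j\tau_l)/2\}.
\]
We bound correlations through connectivity in $b$, as in the information-percolation method \citep{abbe2020,polyanskiy2020}. The use of the chain rule in Lemma \ref{lem:single} is related to the pinning argument of \citet{montanari2008}.

Call $g:\{0,1\}^L\to(0,\infty)$ \emph{$\epsilon$-smooth} if changing one coordinate changes $\log g$ by at most $\epsilon$. Averages of $\epsilon$-smooth functions are $\epsilon$-smooth. By Definition \ref{def:protocol}, $Y_i$ has a positive density $Q_i(y\mid\cdot)$ that is $\epsilon_{ik}$-smooth in $a_{ik}$.

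Suppose that $g$ is $\epsilon$-smooth with $\epsilon\le C$, and that $a$ has independent $\mathrm{Bernoulli}(p_l)$ entries with $p_l\le2s$. Then $|g(a)/g(0)-1|\le\epsilon C^{|a|}$, $P(|a|=h)\le(2Ls)^h/h!$, and $P(a=e_l)=p_l\{1+O(Ls)\}$. These facts give
\begin{gather}
\E g(a)\ge g(0)/2,\qquad \mathrm{Var}\,g(a)\le CLs\,\epsilon^2g(0)^2,\label{eq:var}\\
\frac{\E g(a)}{g(0)}=1+\sum_lp_l\Big\{\frac{g(e_l)}{g(0)}-1\Big\}+O(\epsilon L^2s^2).\label{eq:expand}
\end{gather}
We also use two standard facts. For a uniform sign $x$, we have $I(x;V)\le\E\{\E(x\mid V)^2\}$. For independent $X_k$'s, we have $I((X_k)_k;V)\le\sum_kI(X_k;V\mid X_{-k})$.

\subsection{Two Auxiliary Lemmas}

\begin{lemma}\label{lem:fano}
Let $T$ be a set of at least $23$ users. If $I(\sigma_T;Y\mid\sigma_{T^c},\tau)\le|T|/32$, then every estimator has $\sup\E\,\Err(\widehat\sigma,\sigma)\ge|T|/(16n)$.
\end{lemma}

\begin{proof}
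The event $|\sum_l\tau_l|\le L/2$ has probability at least $1/2$, by Chebyshev's inequality for $L\ge8$ and by enumeration for $2\le L\le7$. Given this event, the conditional information is at most $|T|/16$. If $\Err\le|T|/(8n)$, then $\sigma_T$ is within distance $|T|/8$ of $\pm\widehat\sigma_T$. By Hoeffding's inequality, such a pair of balls has uniform measure at most $2e^{-9|T|/32}\le e^{-|T|/4}$. By Fano's inequality, the probability that $\Err\le|T|/(8n)$ is at most $(|T|/16+\log2)/(|T|/4)\le1/2$.
\end{proof}

\begin{lemma}\label{lem:perc}
Join $N$ users to $L$ layers by independent edges of probability at most $p$, where $Lp\le1$ and $NLp^2\le1/10$. Let $N_K$ and $L_K$ count the users and layers in a component $K$, and let $K(l)$ be the component of layer $l$. Then
\[
\E L_{K(l)}^2\le C,\qquad \E\Big\{\Big(\sum_KL_K^2\Big)\Big(\sum_KN_K^2\Big)\Big\}\le CL(N+L).
\]
\end{lemma}

\begin{proof}
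Dominate the exploration of $K(l)$ by a branching process. Its $h$-th layer has $B_h\sim\mathrm{Bin}(N,p)$ user children, each of which has $\mathrm{Bin}(L,p)$ layer children. The number $X_h$ of its grandchildren satisfies $\E e^{X_h}\le\exp\{Np(e^{(e-1)Lp}-1)\}\le e^{5NLp^2}\le e^{1/2}$. The total number $Z$ of layers therefore satisfies
\[
P(Z>h)\le P(X_1+\dots+X_h\ge h)\le e^{-h/2}.
\]
This proves the first bound.

Next, $L_{K(l)}N_{K(l)}^2\le Z^2\sum_{h\le Z}B_h^2$. Applying the Cauchy--Schwarz inequality to each term bounds its mean by $C(1+Np)^2\le C(1+N/L)$. Components without layers are single users, so $\E\sum_KN_K^2\le C(N+L)$. Given $K(l)$, the rest of the graph satisfies the same hypotheses. Hence $\E\{L_{K(l)}\sum_KN_K^2\}\le C(N+L)$. Summing over $l$ proves the second bound.
\end{proof}

\subsection{Networks Too Sparse for Local Learning}

\begin{lemma}\label{lem:sub}
If $nLs^2\le1/160$, then $I(\sigma_j;Y\mid\sigma_{-j},\tau)\le C(nLs^2)^{1/2}$ for every $j$.
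\end{lemma}

\begin{proof}
Replace $\sigma_j$ by $\theta\in[-1,1]$ in the model, and let $p_\theta$ be the density of $Y$ given $(\sigma_{-j},\tau)$. The information is at most $\E\int|p_1-p_{-1}|$. Let $R_{il}$ and $R'_{il}$ be the factors by which $Q_j(Y_j\mid\cdot)$ and $Q_i(Y_i\mid\cdot)$ change when the entry $\A_{i,j,l}$ is switched. Define the bounded variables
\[
U_{il}=(1-2\A_{i,j,l})(R_{il}-1),\qquad U'_{il}=(1-2\A_{i,j,l})R_{il}(R'_{il}-1).
\]
Their sum is the transcript density at $\A_{i,j,l}=1$ minus that at $\A_{i,j,l}=0$, divided by the density at $\A$. Since $p_\theta$ is multilinear in the edge probabilities,
\begin{equation}\label{eq:russo}
\E\int|\partial_\theta p_\theta|\le\gamma s\,\E_\theta\Big|\sum_{i\ne j}\sum_l\sigma_i\tau_l(U_{il}+U'_{il})\Big| .
\end{equation}

The array $U$ is a function of $Y_j$ and the fibers at $j$. Join user $i$ to layer $l$ when $b_{jil}=1$. Given this graph, these fibers and $Y_j$, the law of $(\sigma_{-j},\tau)$ is unchanged by reversing all signs in one component. So $\sigma_i\sigma_{i'}\tau_l\tau_{l'}$ has conditional mean zero unless $i,i',l,l'$ split into two connected pairs. There are at most $3(\sum_KL_K^2)(\sum_KN_K^2)$ such quadruples. Lemma \ref{lem:perc} and $L\le n$ give $\E_\theta(\sum_{i,l}\sigma_i\tau_lU_{il})^2\le CnL$.

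Given $(\sigma_{-j},\tau,\A,Y_j)$, the vectors $U'_i$ are independent and centered, since each $R'_{il}$ is a likelihood ratio for $Y_i$. Thus $\E_\theta(\sum_{i,l}\sigma_i\tau_lU'_{il})^2=\sum_i\E_\theta\ip{\tau}{U'_i}^2$. Fix $i$, and join a user $k\ne j$ to $l$ when $b_{jkl}=1$, or when $k\ne i$ and $b_{ikl}=1$. The vector $U'_i$ depends only on the fibers and reports of $i$ and $j$. Given the graph, their likelihood is unchanged by reversing a component that does not contain $i$. So $\tau_l\tau_{l'}$ has conditional mean zero unless $l$ and $l'$ are connected. Lemma \ref{lem:perc} with $p=4s$ gives $\E_\theta\ip{\tau}{U'_i}^2\le CL$.

Hence \eqref{eq:russo} is at most $Cs\sqrt{nL}$, and we integrate over $\theta$.
\end{proof}

\subsection{The Information in One Report}

Fix a user $i$. For $k\ne i$, write $x_k=\sigma_i\sigma_k$, $a_k=a_{ik}$, $b_k=(b_{ikl})_l$ and $\epsilon_k=\epsilon_{ik}$. The $x_k$'s are independent uniform signs. Define
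\[
J_{ik}=I(x_k;Y_i\mid a_{<k},\tau),\qquad m=\Big\lfloor\frac1{40Ls^2}\Big\rfloor,\qquad
\varrho_i=\max_{k>m}\epsilon_k+Ls^2\sum_{k>m}\epsilon_k,
\]
where an empty maximum is zero. The next lemma is the core of the lower bound.

\begin{lemma}\label{lem:single}
If $L^2s\le1$, then every set $T$ of users other than $i$ satisfies
\[
\sum_{k\in T}J_{ik}\le CLs^2\{1+L\min(1,\varrho_i)^2\}\sum_{k\in T}\epsilon_k^2+CL^2s .
\]
\end{lemma}

\begin{proof}
We show that any report acts on $a_k$ through effective layer weights $S_k$. We then show that these weights barely depend on the fibers that carry most of the information about $\tau$, except through the private report itself.

Once $x_k$ is averaged out, the law of $a_k$ given $(b_k,\tau)$ depends on $\tau$ only through the products $\tau_l\tau_{l'}$ with $b_{kl}=b_{kl'}=1$. Let $D=\{k:|b_k|\ge2\}$. Given $(\tau,D,a_D)$, the other fibers are therefore independent with a common law $\mu$ on $\{0,e_1,\dots,e_L\}$ that does not involve $\tau$. A direct calculation gives
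\[
\nu:=\mu(e_l)/\mu(0)=s/\{1+(L-2)s\}\in[s/2,s].
\]

\emph{Step 1: effective weights.}
Let $q_k(a)$ be the density $Q_i(Y_i\mid\cdot)$ with fiber $k$ set to $a$, with the fibers $k'>k$ outside $D$ averaged under $\mu$, and with all other fibers at their actual values. This function is $\epsilon_k$-smooth. Put $S_{kl}=q_k(e_l)/q_k(0)-1$, so that $|S_{kl}|\le C\epsilon_k$.

Let $\mathcal G_k=(Y_i,\tau,a_{<k},D\setminus\{k\},a_{D\setminus\{k\}})$. Given $\mathcal G_k$, the probability of $x_k=x$ is proportional to the mean of $q_k$ under independent $\mathrm{Bernoulli}\{s(1+\gamma x\tau_l)\}$ entries. By \eqref{eq:var} and \eqref{eq:expand},
\[
|\E(x_k\mid\mathcal G_k)|\le2s|\ip{\tau}{S_k}|+C\epsilon_kL^2s^2 .
\]
We have $J_{ik}\le I(x_k;\mathcal G_k)$, $P(k\in D)\le2L^2s^2$ and $L^4s^4\le Ls^2$. Hence
\begin{equation}\label{eq:J}
J_{ik}\le Cs^2\,\E\big[\ind\{k\notin D\}\ip{\tau}{S_k}^2\big]+CLs^2\epsilon_k^2 .
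\end{equation}
If $\varrho_i\ge1$, the lemma follows from $|\ip{\tau}{S_k}|\le CL\epsilon_k$. Assume that $\varrho_i<1$.

\emph{Step 2: erasing the informative fibers.}
Let $a'$ be obtained from $(a_k)_k$ by setting to zero every fiber with $k\in D$ and $k>m$. For $k\notin D$, define $q'_k$ and $S'_k$ as above, with $a'$ in place of $a$ and with the same $Y_i$.

Given $(Y_i,\tau,D,a_D)$, the law of $a_{D^c}$ is $\pi\propto\mu^{\otimes D^c}Q_i(Y_i\mid\cdot,a_D)$. Let $\pi'$ be the same expression with $a'_D$ in place of $a_D$. Smoothness gives
\begin{equation}\label{eq:KL}
\KL(\pi\|\pi')\le2\sum_{k\in D,\,k>m}\epsilon_k|b_k| .
\end{equation}
Under $\pi$ and $\pi'$, the laws of $a_k$ given the earlier fibers are $\pi_k\propto\mu q_k$ and $\pi'_k\propto\mu q'_k$. Both put mass at least $c$ on $0$ and at most $Cs$ on each $e_l$. Also, $\pi_k(e_l)/\pi_k(0)=\nu(1+S_{kl})$, and similarly for $\pi'_k$. It follows that
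\begin{align*}
s\|S_k-S'_k\|^2&\le\frac Cs\sum_l\{\pi_k(e_l)-\pi'_k(e_l)\}^2+CLs\{\pi_k(0)-\pi'_k(0)\}^2\\
&\le C\sum_a\Big\{\sqrt{\pi_k(a)}-\sqrt{\pi'_k(a)}\Big\}^2\le C\,\KL(\pi_k\|\pi'_k).
\end{align*}
By the chain rule, the $\pi$-expectation of $\sum_{k\notin D}\KL(\pi_k\|\pi'_k)$ equals $\KL(\pi\|\pi')$. Using \eqref{eq:KL} and $\E[|b_k|\ind\{k\in D\}]\le4L^2s^2$, we obtain
\begin{equation}\label{eq:stable}
\E\sum_{k\notin D}\|S_k-S'_k\|^2\le CL^2s\sum_{k>m}\epsilon_k\le CL/s .
\end{equation}

\emph{Step 3: the new weights are weakly correlated with $\tau$.}
Let $\Gamma$ be the graph that joins a user $k\le m$ to layer $l$ when $b_{kl}=1$. It satisfies the hypotheses of Lemma \ref{lem:perc} with $p=2s$. Let $V$ consist of $(b_k)_k$, $a'$, and all products $\tau_l\tau_{l'}$ with $l,l'$ connected in $\Gamma$. Given $V$, the vector $\tau$ is determined by one sign $z_K$ for each component $K$ that contains a layer. These signs are independent and uniform. Each $S'_k$ is a function of $(V,Y_i)$.

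The density of $Y_i$ given $((b_k)_k,a',\tau)$ is an average over the erased fibers. If $\tau_l$ is reversed, these fibers can be coupled, with the same $x_k$'s, so that only entries $(k,l)$ with $b_{kl}=1$ change. The logarithm of the density therefore changes by at most
\[
h_l=\sum_{k\in D,\,k>m}\epsilon_kb_{kl}.
\]
This sum has independent terms, is independent of $\Gamma$, and satisfies $P(b_{kl}=1,\,k\in D)\le4Ls^2$. So $\E h_l\le4\varrho_i$ and $\mathrm{Var}\,h_l\le4\varrho_i^2$.

Given $(V,Y_i)$, reveal the $z_K$'s one at a time. Each has conditional mean at most $\sum_{l\in K}h_l$ in absolute value. In $\ip{\tau}{S'_k}$, the coefficient of $z_K$ is at most $C\epsilon_kL_K$ in absolute value. Splitting this sum into a martingale and its drift gives, for $k\notin D$,
\[
\E\{\ip{\tau}{S'_k}^2\mid V,Y_i\}\le C\epsilon_k^2\Big\{\sum_KL_K^2+\Big(\sum_lh_lL_{K(l)}\Big)^2\Big\}.
\]
The Cauchy--Schwarz inequality and Lemma \ref{lem:perc} now yield
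\begin{equation}\label{eq:weak}
\E\big[\ind\{k\notin D\}\ip{\tau}{S'_k}^2\big]\le C\epsilon_k^2L(1+L\varrho_i^2).
\end{equation}
Finally, $\ip{\tau}{S_k}^2\le2\ip{\tau}{S'_k}^2+2L\|S_k-S'_k\|^2$. We sum \eqref{eq:J} over $k\in T$ and apply \eqref{eq:stable} and \eqref{eq:weak}.
\end{proof}

\subsection{Combining the Reports}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $c_1\le1/160$ so that the bound of Lemma \ref{lem:sub} is at most $1/32$ when $nLs^2\le c_1$. Put $r=4Ls^2/c_1$, and let $C_2\ge23$ be a large constant. Let $T$ consist of the last $\min\{nH(C_2r,1),\lfloor n/2\rfloor\}$ users, so that $|T|\ge nH(C_2r,1)/3$. Since $\Lambda_j$ is nonincreasing in $j$, \eqref{eq:scale} gives $\Lambda_j(r)\le1/C_2$ for $j\in T$. We may assume that $|T|\ge C_2(nL^2s+1)$, since otherwise the claimed bound is negative. By Lemma \ref{lem:fano}, it suffices to prove
\begin{equation}\label{eq:goal}
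I(\sigma_T;Y\mid\sigma_{T^c},\tau)\le|T|/32 .
\end{equation}
If $nLs^2\le c_1$, this follows by summing Lemma \ref{lem:sub} over $j\in T$.

Suppose that $nLs^2>c_1$, and write $\rho_i=\rho_i(r)$. From \eqref{eq:w}, $w(r)\ge f_h$ for every user $h\ge2/r$. This includes every $h>m$ and every $h>n/2$. Also, $w(r)\ge Ls^2\sum_{k>m}f_k$. Therefore
\begin{equation}\label{eq:rho}
\min(1,\varrho_i)\le C\rho_i\ \text{ for all } i,\qquad f_if_j\le\rho_i\ \text{ for all } i \text{ and all } j\in T .
\end{equation}

Let $\mathcal C$ consist of $\tau$, $\sigma_{T^c}$ and the fibers with both endpoints outside $T$. It is independent of $\sigma_T$. By the chain rule, the left side of \eqref{eq:goal} is at most
\begin{equation}\label{eq:split}
I(\sigma_T;Y\mid\mathcal C)\le\sum_iI(\sigma_T;Y_i\mid\mathcal C)+\sum_iI(Y_{<i};Y_i\mid\sigma,\mathcal C).
\end{equation}

\emph{Reports from outside $T$.}
Let $i\notin T$, and use the notation of Lemma \ref{lem:single}. Then $I(\sigma_T;Y_i\mid\mathcal C)=I(x_T;Y_i\mid a_{T^c},\tau)$. We expand this by the chain rule over $k\in T$. As $x_k$ is independent of $(x_{<k},a_{<k},\tau)$, conditioning on all of $a_{<k}$ can only increase the $k$-th term, and it makes $x_{<k}$ redundant. So the information is at most $\sum_{k\in T}J_{ik}$. By Lemma \ref{lem:single} and \eqref{eq:rho}, these users contribute at most $C\sum_{j\in T}\Lambda_j(r)+CnL^2s$ to the first sum in \eqref{eq:split}.

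\emph{Reports from $T$.}
For $j\in T$, the law of $Y_j$ given $(\sigma,\mathcal C)$ depends only on $\tau$ and $x=(\sigma_j\sigma_k)_{k\ne j}$. The same expansion gives
\[
I(\sigma_T;Y_j\mid\mathcal C)\le I(x;Y_j\mid\tau)\le\sum_{k\ne j}J_{jk}\le CLs^2f_j^2(1+L\rho_j^2)\sum_kf_k^2+CL^2s .
\]
Since $j>n/2$, we have $\sum_kf_k^2\le2\sum_{k\le j}f_k^2$. Also, $\rho_j\le\rho_k$ for $k\le j$. The bound is thus at most $C\Lambda_j(r)+CL^2s$.

\emph{Shared edges.}
Given $(\sigma,\mathcal C)$, the reports from outside $T$ are independent. They come first, so their terms in the second sum of \eqref{eq:split} vanish. Let $j\in T$, and let $\A_{-j}$ denote the fibers not incident to $j$. Given $(\sigma,\tau)$, the report $Y_j$ is independent of $\A_{-j}$. Given $(\sigma,\tau,\A_{-j})$, the reports $Y_k$ with $k\ne j$ are independent. Hence
\[
I(Y_{<j};Y_j\mid\sigma,\mathcal C)\le I(Y_{-j};Y_j\mid\sigma,\tau,\A_{-j})\le\sum_{k\ne j}I(Y_k;Y_j\mid Y_{-\{j,k\}},\sigma,\tau,\A_{-j}).
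\]
Under the last conditioning, $a_{jk}$ has its original law. Given $a_{jk}$, the two reports are independent, with $\epsilon_{jk}$-smooth likelihoods $g$ and $g'$. By \eqref{eq:var}, their joint density divided by the product of their marginal densities is
\[
1+\frac{\mathrm{Cov}\{g(a_{jk}),g'(a_{jk})\}}{\E g(a_{jk})\,\E g'(a_{jk})}=1+O(Ls\,\epsilon_{jk}^2).
\]
Mutual information is at most the corresponding $\chi^2$-divergence, so the $k$-th term is at most $CL^2s^2f_j^4f_k^4$. By \eqref{eq:rho}, the sum over $k$ is at most $CLs^2f_j^2\sum_kf_k^2L\rho_k^2\le C\Lambda_j(r)$.

Altogether, \eqref{eq:split} is at most $C\sum_{j\in T}\Lambda_j(r)+CnL^2s\le C|T|/C_2$, where $C$ does not depend on $C_2$. A large $C_2$ gives \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:flip}]
Given $(\sigma,\tau)$, the flipped entries are independent Bernoulli variables with means in $[(1-f_*^2)/2,(1+f_*^2)/2]$. Reversing $\sigma_j$ changes the mean of entry $(i,j,l)$ by $2\gamma sf_if_j$. Summing the Kullback--Leibler divergences gives $I(\sigma_j;Y\mid\sigma_{-j},\tau)\le C_3Ls^2f_j^2\sum_if_i^2$ for a constant $C_3$. Let $T$ be the set of users for whom this bound is at most $1/32$. If $|T|\ge23$, apply Lemma \ref{lem:fano}. Otherwise the claimed bound is negative.
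\end{proof}

\section{Proof of Corollary \ref{cor}}

Let $r$ be any constant multiple of $Ls^2$, and put $R=nr$ and $R^*=nL(s^*)^2$. By Theorems \ref{thm:upper} and \ref{thm:lower}, it suffices to prove two facts. If $R/R^*\to\infty$, then $\min_j\Lambda_j(r)\to\infty$. If $R/R^*\to0$, then $\Lambda_j(r)\to0$ for a fraction of the users bounded away from zero. Note that $w(r)=0$ when $R\le1$.

(1) Here $f_i^2=\tanh(\epsilon/2)\asymp\epsilon$, and
\[
R^*=\max\{1,(L\epsilon^4)^{-1/3},(L\epsilon^2)^{-1}\}\le\epsilon^{-2}.
\]
We always have $f_iw(r)\le\epsilon R$, and $f_iw(r)\ge c\epsilon R$ when $R\ge2$. If $R/R^*\to\infty$, then $\Lambda_j(r)\ge c\min(RL\epsilon^2,R^3L\epsilon^4)\to\infty$. In the other direction,
\[
\Lambda_j(r)\le R\epsilon^2+\ind\{R>1\}\min(RL\epsilon^2,R^3L\epsilon^4).
\]
This tends to zero when $R/R^*\to0$, whichever term attains the maximum in $R^*$.

(2) Here $R^*=\max\{1,(L\alpha^2)^{-1}\}\le\alpha^{-2}$. If $R/R^*\to\infty$, then $w(r)\to\infty$, so eventually $\rho_i(r)=1$ for every user with $f_i=1/2$. Hence $\Lambda_j(r)\ge cRL\alpha^2\to\infty$ for all $j$. If $R/R^*\to0$, every user with $f_j=\alpha$ has $\Lambda_j(r)\le R\alpha^2(1+L\,\ind\{R>1\})\to0$. \qed

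\end{document}
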